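# Kullback-Leibler Constrained Estimation by Comparison with Regression

Claude

*Autonomous unpublished manuscript*

**Key Words and Phrases:** moment constraints, information projection, regression estimator, convolution theorem.

## ABSTRACT

Sheehy (1988) showed that the Kullback-Leibler projection of the empirical measure onto a set of moment constraints is uniformly consistent, asymptotically Gaussian and efficient. The moments may be known, or estimated with the help of a second sample. We give a short proof of these results, under weaker moment conditions. A finite-sample inequality compares the projection with an explicit linear reweighting of the data. Existence, consistency and the uniform expansion follow, whether or not the constraint is true, with no rate or expansion for the Lagrange multiplier. For efficiency with a second sample, a mixture representation removes the need for a local limit theorem under varying alternatives.

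## §1 Introduction.

Sheehy (1988), extending Haberman (1984), studied two problems. In both, $X_1,\dots,X_n\in\mathbb R^d$ are i.i.d. $P$, a Borel function $T:\mathbb R^d\to\mathbb R^b$ is given, and $P(C)$ is to be estimated uniformly over a pointwise separable Vapnik-Červonenkis class $\mathcal C$. We write $\mu f=\int f\,d\mu$, and $\mathcal P_{T,c}$ for the set of probability measures $\mu$ with $\mu T=c$.

In the *constrained estimation problem* a value $a$ is prescribed for $PT$. If this value is wrong, the target is the member of $\mathcal P_{T,a}$ nearest to $P$. In the *supplementary sample moments problem* $a=PT$ is unknown, but we are told the average $\bar T_m$ of $T$ over an independent sample $Y_1,\dots,Y_m$ from $P$. Here $n/m\to\lambda\in[0,\infty)$.

**Definition 1.** Put $K(R,\mu)=R\log(dR/d\mu)$ if $R\ll\mu$, and $K(R,\mu)=\infty$ otherwise. Let $\mathbb P_n$ be the empirical measure of the $X_i$, and let $Q_n(c)$ minimize $K(\cdot,\mathbb P_n)$ over $\mathcal P_{T,c}$.

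The estimator is $Q_n(a_n)$, where $a_n=a$ in the first problem and
$$a_n=\frac{n\,\mathbb P_nT+m\,\bar T_m}{n+m}\tag{1}$$
in the second. When there is no minimizer we use $\mathbb P_n$.

**Example: One Known Marginal.** Let $T$ list the indicators of the cells of a finite partition. Post-stratification meets the constraint with weights that are affine in $T$. Their logarithms are also affine in $T$, and this makes the post-stratified measure the Kullback-Leibler projection.

For general $T$, the logarithm of an affine weight $1+g$ is affine up to an error of order $g^2$. Lemma 2 shows that this error controls the distance to the projection. Since $g$ is of order $n^{-1/2}$, the projection can be replaced by a regression estimator, which has a closed form.

The equivalence with regression is itself well known; see Deville and Särndal (1992), and Hipp (1991) for the efficiency of the linear estimator. The closest treatment of the process is that of Arradi-Alaoui (2021), who needs only second moments when the constraint is true. The earlier proofs known to us first bound the Lagrange multiplier, then linearize and invert its defining equation, and then substitute into an expansion of the weights. This is the route of Sheehy, of Arradi-Alaoui and, recently, of Zhang, Chen, Du and Wang (2026). Lemma 2 replaces all three steps. It combines the Pythagorean identity of Csiszár (1975) with Pinsker's inequality. Barron and Sheu (1991) and Borwein and Lewis (1991) used bounds of this kind for maximum entropy approximations to a fixed density. Our contribution is to apply one to the regression weights on the sample.

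Sections 2, 3 and 4 state the results on consistency, weak convergence and efficiency. The proofs are in section 5. Section 6 lists the standard theorems used. No result of Sheehy's report is assumed.

## §2. Existence and Consistency.

### §2.1 Introduction.

All values prescribed for the mean of $T$ are taken in the affine hull of the support of $PT^{-1}$. Using orthonormal coordinates on that hull, we assume that no hyperplane carries $PT^{-1}$. In the original coordinates, multipliers are then parallel to the hull and inverses of covariance matrices are Moore-Penrose inverses, as in Sheehy's conventions.

Let $\mathcal L$ be the space of affine functions of $T$, and let $\Theta(\mu)=\{t:\mu e^{t'T}<\infty\}$. We write $\|\cdot\|$ for the total variation norm (the $L_1$ norm of the density) and $\|\cdot\|_{\mathcal C}$ for the supremum over $\mathcal C$. The first lemma is classical (Csiszár, 1975).

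**Lemma 1.** *Let $\mu$ be a probability measure with $\Theta(\mu)$ open, and let $c$ be interior to the convex hull of the support of $\mu T^{-1}$. Then $K(\cdot,\mu)$ has a unique minimizer over $\mathcal P_{T,c}$, and the logarithm of its $\mu$-density belongs to $\mathcal L$.*

Our basic hypothesis is

**(A)** *Some $Q\in\mathcal P_{T,a}$ has a $P$-density $w$ proportional to $e^{\theta'T}$.*

If $PT=a$, this holds with $w=1$ and $\theta=0$. By Lemma 1 it also holds, with $Q$ the projection of $P$, if $\Theta(P)$ is open and $a$ is interior to the convex hull of the support of $PT^{-1}$.

### §2.2 Statements of Results.

**Lemma 2.** *Suppose that no hyperplane contains $T(X_1),\dots,T(X_n)$, and that $R\in\mathcal P_{T,c}$ has a strictly positive $\mathbb P_n$-density $r$. Then $Q_n(c)$ exists, is unique, and has log-density in $\mathcal L$. For every $\ell\in\mathcal L$,*
$$\|Q_n(c)-R\|^2\le 2R(e^\rho-1-\rho),\qquad\text{where }\rho=\ell-\log r.$$
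*The bound is at most $2R\rho^2$ if $|\rho|\le1$ on the sample.*

**Theorem 1.** *Assume (A), and let $a_n$ be any random sequence with $a_n\to a$ a.s. Then, almost surely, $Q_n(a_n)$ exists for all large $n$, its $\mathbb P_n$-density is proportional to $e^{\theta_n'T}$, and*
$$\theta_n\to\theta,\qquad \|Q_n(a_n)-Q\|_{\mathcal C}\to0.$$

This contains Sheehy's Theorem 1 and Propositions 1, 1′ and 2.

## §3. Weak Convergence.

Put $\mathbb G_n=\sqrt n(\mathbb P_n-P)$ and $Z_n=\sqrt n(Q_n(a_n)-Q)$. The coefficient and residual in the regression of $1_C$ on $T$ under $Q$ are
$$\beta_C=\Sigma^{-1}\operatorname{Cov}_Q(T,1_C),\qquad \psi_C=1_C-Q(C)-\beta_C'(T-a),$$
where $\Sigma=\operatorname{Var}_QT$.

**Theorem 2.** *Assume (A), $P|T|^2<\infty$ and $P[w^2(1+|T|^2)]<\infty$. Let $a_n$ be any random sequence with $\sqrt n(a_n-a)=O_P(1)$. Then $Q_n(a_n)$ exists with probability tending to one and, uniformly in $C\in\mathcal C$,*
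$$Z_n(C)=\mathbb G_n(w\psi_C)+\beta_C'\sqrt n(a_n-a)+o_P(1).\tag{2}$$

Let $UC$ be the space of bounded functions on $\mathcal C$ that are uniformly continuous for the pseudometric $P(A\triangle B)$. Put
$$S_m=\sqrt m(\bar T_m-a),\qquad h_C=\psi_C+\frac{\lambda}{1+\lambda}\beta_C'(T-a).$$

**Corollary 1.** *In each case below, $Z_n$ converges weakly in $L_\infty(\mathcal C)$ to a tight centered Gaussian process $Z$ with paths in $UC$.*

*(i) Under the hypotheses of Theorem 2 with $a_n=a$, the covariance is $P(w^2\psi_A\psi_B)$.*

*(ii) In the supplementary problem with $P|T|^2<\infty$, we have, uniformly in $C$,*
$$Z_n(C)=\mathbb G_nh_C+\frac{\sqrt\lambda}{1+\lambda}\beta_C'S_m+o_P(1),\tag{3}$$
*and the covariance is*
$$\Gamma_\lambda(A,B)=\operatorname{Cov}_P(1_A,1_B)-\frac1{1+\lambda}\beta_A'\Sigma\beta_B .$$

**Remark.** These statements contain Sheehy's Theorems 2, 2′ and 3 and their corollaries. Her hypotheses put $0$ in the interior of $\Theta(P)$, so they imply $P|T|^2<\infty$. If $PT=a$, the covariance in (i) is $\Gamma_0$. In general it is $Q(w\psi_A\psi_B)$. The factor $w$ is absent from her Corollary 1, but her Theorem 2 also produces it.

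## §4. A Convolution Theorem and Efficiency.

### §4.1 Introduction.

In this section $PT=a$ and $P|T|^2<\infty$. We treat the two problems together by setting $\lambda=0$ in the constrained one.

The convolution theorem is proved by Bickel's characteristic function argument, in the joint form found in Bickel, Klaassen, Ritov and Wellner (1993). The main issue is local asymptotic normality when only $\bar T_m$ is reported. Sheehy outlines a local limit theorem that holds uniformly along the alternatives. Hu, Wang, Li and Miao (2022), who allow more general summaries, impose conditions on the density of the summary. We use the mixture splitting familiar from limit theorems in total variation (see Bally and Caramellino, 2016) to reduce the question to sampling from $P$ itself.

### §4.2 Definitions.

For $\lambda>0$ let $H_\lambda=\{h\in L_2(P):Ph=0\}$ and $\delta_h=\lambda^{-1/2}P(hT)$. For $\lambda=0$ let $H_0=\{h\in L_2(P):Ph=0,\ P(hT)=0\}$ and $\delta_h=0$. These are Sheehy's closed tangent spaces for the unrestricted and constrained models. For $h\in H_\lambda$ put
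$$\Delta_n(h)=\mathbb G_nh+\delta_h'\Sigma^{-1}S_m,\qquad \sigma^2(h)=E\Delta_n(h)^2=Ph^2+\delta_h'\Sigma^{-1}\delta_h ,$$
omitting the term in $S_m$ when $\lambda=0$. Since $P(h_CT)=\frac{\lambda}{1+\lambda}\Sigma\beta_C$, we have $h_C\in H_\lambda$, and the formulas of section 3 give
$$Z_n(C)=\Delta_n(h_C)+o_P(1),\qquad P(h_A1_B)=E\,\Delta_n(h_A)\Delta_n(h_B)=\Gamma_\lambda(A,B).\tag{4}$$

**Definition 2.** A *path with score $h$* is a sequence $P_{n,h}$ in the model such that
$$\int\Big[\sqrt n\big(dP_{n,h}^{1/2}-dP^{1/2}\big)-\tfrac12h\,dP^{1/2}\Big]^2\to0$$
and $\sqrt n(P_{n,h}-P)(C)\to P(h1_C)$ uniformly in $C$. The path is *LAN* if the log likelihood ratio of the observed data, for $P_{n,h}$ against $P$, equals
$$\Delta_n(h)-\tfrac12\sigma^2(h)+o_P(1).$$

For bounded $h$ with $Ph=0$, examples are the *linear paths* $P_{n,h}=(1+t_nh)P$ with $\sqrt n\,t_n\to1$. In the constrained model they require $h\in H_0$.

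**Definition 3.** Estimators $\nu_n$ with values in $L_\infty(\mathcal C)$ are *regular* along a family of paths if $\sqrt n(\nu_n-P_{n,h})\Rightarrow V$ under each of them. The limit $V$ must be tight, lie in $UC$, and have the same law for every path.

### §4.3 Statements of Results.

**Theorem 3.** *Let $H$ be a dense linear subspace of $H_\lambda$, and for each $h\in H$ let a LAN path with score $h$ be given. If $\nu_n$ is regular along these paths, with limit $V$, then*
$$V\overset d=Z+W.$$
*Here $Z$ is the Gaussian process with covariance $\Gamma_\lambda$, and $W$ is a tight element of $UC$ independent of $Z$.*

In the constrained problem every path with score in $H_0$ is LAN, by (F3) of section 6. By Lemma 4, the theorem then applies to any tangent space whose closure contains $H_0$. For the supplementary problem we have the following.

**Lemma 3.** *If $PT^{-1}$ has a nonzero absolutely continuous component, every linear path with bounded score $h\in H_\lambda$ is LAN.*

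**Theorem 4.** *In both problems $Q_n(a_n)$ is regular along all linear paths in the model, with limit $Z$. In the constrained problem, and in the supplementary problem under the hypothesis of Lemma 3, it is efficient: every estimator regular along these paths has a limit $Z+W$ as in Theorem 3.*

These results contain Sheehy's Theorems 4 and 5 and Corollaries 3, 4 and 5. Her last two corollaries assume a bounded density for $PT^{-1}$ and higher moments.

## §5 Proofs.

### §5.1 Proofs of Results in Section 2.

**Proof of Lemma 1.** By Fatou's lemma, $M(t)=\mu e^{t'(T-c)}$ is lower semicontinuous. If $|t_k|\to\infty$ and $t_k/|t_k|\to v$, the integrand tends to infinity on $\{v'(T-c)>0\}$. This set has positive measure, so $M(t_k)\to\infty$. Hence $M$ has a minimizer $t_0\in\Theta(\mu)$.

As $\Theta(\mu)$ is open, we may differentiate under the integral. This shows that $\mu^*=e^{t_0'(T-c)}\mu/M(t_0)$ lies in $\mathcal P_{T,c}$. Every $R\in\mathcal P_{T,c}$ satisfies $K(R,\mu)=K(R,\mu^*)-\log M(t_0)$, so $\mu^*$ is the unique minimizer. $\square$

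**Proof of Lemma 2.** The point $c=RT$ is an average, with positive weights, of points that affinely span $\mathbb R^b$. It is therefore interior to their convex hull. Lemma 1 gives $Q_n=Q_n(c)$, with $\mathbb P_n$-density $q$ and $\log q\in\mathcal L$. The measures $R$ and $Q_n$ agree on $\mathcal L$, and $\log x\le x-1$. Thus
$$K(R,Q_n)+R\rho=R(\ell-\log q)=Q_n(\ell-\log q)\le Q_n(e^\ell/q)-1=Re^\rho-1 .$$
Apply Pinsker's inequality (F1). For the last assertion, use $e^x-1-x\le x^2$ on $[-1,1]$. $\square$

**The comparison measure.** Both theorems use the following construction. Put
$$U=\binom1{T-a},\qquad \mu_n=w\,\mathbb P_n,\qquad e_n=\binom1{a_n-a}-\mu_nU .$$
Given a positive function $s$ with $Q(s|U|^2)<\infty$, define
$$A_n=\mu_n(sUU'),\qquad g_n=s\,U'A_n^{-1}e_n,\qquad R_n=(1+g_n)\mu_n .$$
By the strong law, $A_n$ converges a.s. to the nonsingular matrix $Q(sUU')$. Whenever $A_n$ is nonsingular, no hyperplane contains all the $T(X_i)$, and $R_nU=\mu_nU+e_n$. That is, $R_n1=1$ and $R_nT=a_n$. So Lemma 2 applies to $R_n$ if, in addition,
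$$\varepsilon_n=\max_{i\le n}|g_n(X_i)|\le\tfrac12 .$$
From now on $Q_n$ stands for $Q_n(a_n)$.

**Proof of Theorem 1.** All limits here are almost sure. Take $s=1/|U|$. The strong law gives $e_n\to0$, so $\varepsilon_n\le|A_n^{-1}e_n|\to0$. Thus $Q_n$ eventually exists and has the stated form. With $\ell=\log w$ in Lemma 2 we have $\rho=-\log(1+g_n)$, and so $\|Q_n-R_n\|\to0$. Also $\|R_n-\mu_n\|\le\varepsilon_n\,\mu_n1\to0$. Hence
$$\|Q_n-\mu_n\|\to0.\tag{a}$$
By (F2), $\|\mu_n-Q\|_{\mathcal C}\to0$, and uniform consistency follows.

For the multiplier, write $dQ_n/d\mu_n=e^{l_n(T)}$, where $l_n$ is affine with gradient $\theta_n-\theta$. Take $b+1$ closed balls centered at affinely independent support points of $PT^{-1}$, so small that any choice of one point from each is affinely independent. The $\mu_nT^{-1}$-mass of each ball has a positive limit. By (a), the $j$th ball therefore contains points $x_{jn}$ with $l_n(x_{jn})\to0$. By compactness the matrices with rows $(1,x_{jn}')$ have bounded inverses, so the coefficients of $l_n$ tend to zero. $\square$

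### §5.2 Proofs of Results in Section 3.

**Proof of Theorem 2.** Take $s=1$, which is allowed because $Q|U|^2<\infty$ by the Cauchy-Schwarz inequality. The central limit theorem for $wU$ gives $e_n=O_P(n^{-1/2})$. Also $\max_i|U(X_i)|=o_P(\sqrt n)$, since $P|U|^2<\infty$ implies $nP(|U|>\eta\sqrt n)\to0$ for each $\eta>0$. Hence
$$\varepsilon_n=o_P(1),\qquad \mu_ng_n^2=e_n'A_n^{-1}e_n=O_P(n^{-1}).$$
On the event that $A_n$ is nonsingular and $\varepsilon_n\le\frac12$, use Lemma 2 with $\ell=\log w+g_n\in\mathcal L$. Then $\rho=g_n-\log(1+g_n)$ lies between $0$ and $g_n^2$, so
$$\|Q_n-R_n\|^2\le2R_ng_n^4\le3\varepsilon_n^2\,\mu_ng_n^2=o_P(n^{-1}).\tag{a}$$
Integrating $1_C=Q(C)+\beta_C'(T-a)+\psi_C$ against $R_n$ gives the identity
$$R_n(C)-Q(C)=\beta_C'(a_n-a)+\mu_n\psi_C+e_n'A_n^{-1}\mu_n(U\psi_C).\tag{b}$$
The residual satisfies $Q(U\psi_C)=0$. In particular $\mu_n\psi_C=n^{-1/2}\mathbb G_n(w\psi_C)$. The vectors $\beta_C$ are bounded, so (F2) for $wU$ and the strong law for $wUU'$ show that $\sup_C|\mu_n(U\psi_C)|\to0$ a.s. The last term of (b) is therefore $o_P(n^{-1/2})$ uniformly in $C$. Together, (a) and (b) give (2). $\square$

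**Proof of Corollary 1.** We have
$$\mathbb G_n(w\psi_C)=\mathbb G_n(w1_C)-(Q(C),\beta_C')\,\mathbb G_n(wU),$$
so (F2) and the continuous mapping theorem give convergence in (i). Since $w^2$ and $w|U|$ are $P$-integrable, the maps $C\mapsto\beta_C$ and $C\mapsto w\psi_C\in L_2(P)$ are uniformly continuous. The limit thus has paths in $UC$.

In (ii), $w=1$, and (1) gives
$$\sqrt n(a_n-a)=\frac\lambda{1+\lambda}\mathbb G_nT+\frac{\sqrt\lambda}{1+\lambda}S_m+o_P(1).$$
Substitution in (2) yields (3). The vector $S_m$ is independent of $\mathbb G_n$ and tends to $N(0,\Sigma)$, so convergence follows as before. The covariance is
$$P(\psi_A\psi_B)+\frac{\lambda^2+\lambda}{(1+\lambda)^2}\,\beta_A'\Sigma\beta_B=\Gamma_\lambda(A,B).\qquad\square$$

### §5.3 Proofs of Results in Section 4.

**Proof of Theorem 3.** Put $V_n=\sqrt n(\nu_n-P)$. Along the path with score $0$ the likelihood ratio tends to one, so $V_n\Rightarrow V$ under $P$ as well. Extend all quantities indexed by $\mathcal C$ linearly to formal finite sums $f=\sum_j\alpha_j1_{C_j}$, and put $\varphi(f)=Ee^{iV(f)}$.

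Fix $f$ and $h\in H$. Let $(\xi,\Delta)$ be any subsequential limit of $(V_n(f),\Delta_n(h))$ under $P$. Along the path with score $th$, regularity gives $V_n(f)\Rightarrow V(f)+tP(hf)$. So by (F4),
$$E\exp\{i\xi+t\Delta-\tfrac12t^2\sigma^2(h)\}=\varphi(f)\,e^{itP(hf)},\qquad t\in\mathbb R .$$
Since $\Delta$ is Gaussian, both sides are entire in $t$, and we may put $t=i$. The answer does not depend on the subsequence, so
$$E\exp\{iV_n(f)+i\Delta_n(h)\}\to\varphi(f)\exp\{-P(hf)-\tfrac12\sigma^2(h)\}.\tag{a}$$
Replacing $h$ by $k$ changes the left side by at most $\sigma(h-k)\le\text{const}\cdot\|h-k\|_{L_2(P)}$. Hence (a) holds for all $h\in H_\lambda$. Take $h=h_g-h_f$, where $g$ is another finite sum. By (4),
$$E\exp\{i(V_n-Z_n)(f)+iZ_n(g)\}\to\varphi(f)e^{\Gamma_\lambda(f,f)/2}\cdot e^{-\Gamma_\lambda(g,g)/2}.\tag{b}$$
By (F5), a subsequence of $(V_n,Z_n)$ converges to a tight pair $(V,Z)$. Then $W=V-Z$ is a tight element of $UC$, and the factorization in (b) shows that it is independent of $Z$. $\square$

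**Proof of Lemma 3.** Choose $\kappa>\sup|h|$, and put $P^*=(1+h/\kappa)P$ and $\pi_n=\kappa t_n$. For large $n$,
$$P_{n,h}=(1-\pi_n)P+\pi_nP^*,\qquad 0<\pi_n<1.$$
Generate each $Y_j$ by first tossing a coin to choose between $P$ and $P^*$. Let $M$ be the number of draws from $P$, so that $M/m\to1$ in probability. Let $D_m$ be the contribution to $S_m=m^{-1/2}\sum_j(T(Y_j)-a)$ of the draws from $P^*$. Then
$$ED_m=\sqrt m\,t_nP(hT)\to\delta_h,\qquad E|D_m-ED_m|^2\le\pi_nP^*|T-a|^2\to0 .$$
Condition on the coins and on the draws from $P^*$. Then $S_m$ is $D_m$ plus $\sqrt{M/m}$ times a normalized sum of $M$ independent copies of $T-a$ under $P$. By (F6), its conditional law is within $o_P(1)$ of $N(D_m,(M/m)\Sigma)$ in total variation, and hence of $N(\delta_h,\Sigma)$. Averaging, the law of $S_m$ under $P_{n,h}$ tends in total variation to $N(\delta_h,\Sigma)$. Under $P$ it tends to $N(0,\Sigma)$.

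Thus the singular parts of the two laws have vanishing mass, and their densities converge in $L_1$ to positive normal densities. The log likelihood ratio of $S_m$ is therefore
$$\delta_h'\Sigma^{-1}S_m-\tfrac12\delta_h'\Sigma^{-1}\delta_h+o_P(1).$$
Add to this the log likelihood ratio of the independent $X$-sample, given by (F3). $\square$

**Proof of Theorem 4.** Fix a linear path with score $h$. In the supplementary problem, Lindeberg's theorem applies because $P_{n,h}\le2P$ eventually. Along the path it gives
$$\sqrt n(\bar T_m-a)\Rightarrow N(P(hT),\lambda\Sigma).$$
Theorem 2 therefore applies when the $X_i$ come from $P$ and the $Y_j$ from $P_{n,h}$. In both problems, contiguity (F3) shows that (2) remains true when the $X_i$ also come from $P_{n,h}$.

By (F3), moving from $P$ to the path shifts the limit of $\mathbb G_n\psi_C$ by $P(h\psi_C)$. It jointly shifts the limit of $\sqrt n(a_n-a)$ by $P(hT)$: use (1) in the supplementary problem, and $P(hT)=0$ in the constrained one. The limit of $Z_n(C)$ is thus shifted by
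$$P(h\psi_C)+\beta_C'P(hT)=P(h1_C).$$
This is the uniform limit of $\sqrt n(P_{n,h}-P)(C)$, so $\sqrt n(Q_n-P_{n,h})\Rightarrow Z$.

Finally, the bounded members of $H_\lambda$ are dense in it, by truncation if $\lambda>0$ and by Lemma 4 if $\lambda=0$. Their linear paths are LAN by (F3) or Lemma 3, so Theorem 3 gives efficiency. $\square$

## §6 Technicalities.

The following standard results were used. VW denotes van der Vaart and Wellner (1996).

**(F1)** For probability measures, $\|R-\mu\|^2\le2K(R,\mu)$ (Pinsker's inequality).

**(F2)** If $P|f|<\infty$, then $\sup_C|(\mathbb P_n-P)(f1_C)|\to0$ a.s. If $Pf^2<\infty$, then $\{f1_C:C\in\mathcal C\}$, enlarged by finitely many members of $L_2(P)$, is a Donsker class. That is, $\mathbb G_n$ converges weakly on it to a tight $P$-Brownian bridge $\mathbb G$ with uniformly $L_2(P)$-continuous paths (VW, Theorems 2.4.3, 2.5.2, 2.6.7 and Lemma 2.6.18).

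**(F3)** For a path with score $h$, the log likelihood ratio of $X_1,\dots,X_n$ is $\mathbb G_nh-\frac12Ph^2+o_P(1)$, and $P_{n,h}^n$ is contiguous to $P^n$. Along the path, $\mathbb G_n\Rightarrow\mathbb G+P(h\,\cdot)$ on any Donsker class with $\sup_f|Pf|<\infty$ (VW, Lemma 3.10.11 and Theorem 3.10.12).

**(F4)** Let $\Lambda_n$ be log likelihood ratios. If $(\xi_n,\Lambda_n)\Rightarrow(\xi,\Lambda)$ under the null and $Ee^\Lambda=1$, then $Ee^{i\xi_n}\to Ee^{i\xi+\Lambda}$ under the alternatives (Le Cam's third lemma; VW, section 3.10).

**(F5)** If two sequences converge weakly to tight limits, the sequence of pairs has a subsequence converging to a tight limit (VW, Theorem 1.3.9 and section 1.4).

**(F6)** Let $\xi_1,\xi_2,\dots$ be centered i.i.d. vectors with finite covariance $\Sigma$, whose law has a nonzero absolutely continuous component. Then the law of $k^{-1/2}\sum_{j\le k}\xi_j$ tends to $N(0,\Sigma)$ in total variation (Prohorov, 1952; for vectors see Bally and Caramellino, 2016, section 2). Under Sheehy's bounded density hypothesis, this follows from the ordinary local limit theorem and Scheffé's lemma.

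Weak convergence is meant in the sense of VW. Sheehy uses Pollard's definition, with the $\sigma$-field generated by the coordinates and by the closed balls centered in $UC$. For measurable maps with tight limits in $UC$ the two agree. Indeed, Pollard's definition uses fewer test functions. These include continuous functions of finitely many coordinates and of the distance to a compact subset of $UC$, which suffice by VW, Theorem 1.5.4. The processes $Z_n$ are measurable in this sense, because pointwise separability makes their distance to a member of $UC$ a countable supremum.

**Lemma 4.** *If the closure of a linear space $H\subset L_2(P)$ contains $H_0$, then $H\cap H_0$ is dense in $H_0$.*

**Proof.** The continuous linear map $Fh=P(hU)$ has kernel $H_0$. Since $F(H)$ is finite-dimensional, $F$ has a continuous linear right inverse $J:F(H)\to H$. If $h_k\in H$ and $h_k\to h\in H_0$, then $h_k-JFh_k$ lies in $H\cap H_0$ and tends to $h$. $\square$
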